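\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\begin{center}
\textbf{A Counting Proof of Feasible Inference after Polynomial Selection}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Hoshino and Nakano (2026) prove that selective tests and confidence intervals with
estimated covariance are uniformly valid in large samples when the selection rule
checks the signs of finitely many polynomials. We give a short, elementary proof of
their theorem under the same assumptions. Cut the standardized sample space into cells
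of equal normal probability. Apart from cells near the selection boundary, the pivot is
the relative rank of the observed cell among the selected cells in its column, and ranks
are uniform. Counting roots of polynomials in one variable shows that few cells are near
the boundary, whatever the coefficients. The proof needs no subsequences, limiting
selection rule, almost sure representation, or conditional normal law. The same count
also gives a rate of convergence.

\smallskip
\noindent Journal of Economic Literature classification: C12, C21.

\section{Introduction}

A researcher picks the control group that best tracks the treated group before
treatment, and adjusts the difference-in-differences interval for that choice. Does the
interval still cover when the outcome means are only approximately normal and their
covariance is estimated from the same data? The main theorem of Hoshino and Nakano
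(2026, Theorem~8) says that it does, uniformly over sampling laws. It applies to every
rule determined by a bounded number of polynomial signs of bounded degree, even when
several controls tie in the population.

Why does this require more than a central limit theorem? In standard-error units, the
selection region changes with the sample size and the sampling law. The pivot is a
ratio of two integrals over a slice of that region, the denominator can be arbitrarily
small, and the direction of the slice is estimated. Hoshino and Nakano deal with this by
constructing a limiting problem. They normalize the polynomials and extract a subsequence
along which the coefficients, contrast, covariance, and report probability converge. They
show that polynomial boundaries are negligible (their Lemma~A1) and that the ratio of
integrals is continuous (their Lemma~A2). They then pass to a Skorokhod representation,
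apply the exact conditional normal law in the limit (their Lemma~7), and recover
uniformity in the level by monotonicity.

We replace these steps with one count on a fixed grid. A triangular change of
coordinates makes the estimated slice exactly parallel to the first axis. We cut $\R^d$
into $m^d$ cells of equal normal probability. If a column contains $a$ selected cells and
the observation falls in the $i$th, the pivot is about $i/a$. It is therefore at most $u$
in about $ua$ of them. The error in this number is controlled by the number of boundary
cells in the column, however small $a$ is, and boundary cells make up a fraction $O(1/m)$
of the grid. The normal approximation enters only through the probabilities of finitely
many fixed boxes. Appendix~A contains the whole proof. The only limit theorems it uses
are Slutsky's theorem and the convergence of box probabilities under weak convergence.

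The theorem is due to Hoshino and Nakano, and theirs is the only earlier proof of it that
we know. The truncated normal pivot appears in Lee et al.\ (2016) for polyhedral selection
and in Loftus and Taylor (2015) for quadratic selection. Tian and Taylor (2017) and
Tibshirani et al.\ (2018) study the polyhedral pivot under nonnormal errors. Andrews,
Kitagawa, and McCloskey (2021, 2024) prove large-sample validity after maximizing a norm
or a score.

Our ingredients also have precedents. Obtaining uniformity in weak convergence from
finitely many inner and outer approximations goes back to P\'olya's theorem and is
developed by Billingsley and Tops{\o}e (1967) and Bickel and Millar (1992). Uniformity of
ranks is the principle behind permutation tests. That an algebraic hypersurface meets
$O(m^{d-1})$ grid cells is a classical estimate of Vitushkin type (see Friedland and Yomdin,
2013). Erickson, van der Hoog, and Miltzow (2020) prove a version using the
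Oleinik--Petrovskii--Thom--Milnor bound. We prove the version we need directly, borrowing
from Thom's lemma the device of following the signs of all derivatives (Bochnak, Coste, and
Roy, 1998, Section~2.5). Our contribution is to reduce the feasible pivot to this count.

\section{The selection rule and the feasible interval}

\subsection{Rules determined by polynomial signs}

We use the setting of Hoshino and Nakano (2026). The researcher observes $Y_n\in\R^d$ under
a law $P\in\mathcal P_n$. Its mean is $\mu_n$, and a prime denotes transpose.

\paragraph{Selection structure (S).}
The dimension $d$, the finite label set $\mathcal S$, and the integers $M_0,D\ge1$ do not
depend on $n$. The reported label is $S_n=S_n(Y_n)$, where
\[
 S_n(y)=\ell_n\{\sgn p_{n1}(y),\ldots,\sgn p_{nM_n}(y)\},\qquad 0\le M_n\le M_0 .
\]
The $p_{nk}$ are deterministic nonzero polynomials of degree at most $D$, and
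$\ell_n:\{-1,0,1\}^{M_n}\to\mathcal S$ is a deterministic map. Each label $s$ has a
deterministic contrast $c_{n,s}\ne0$ and target $\theta_{n,s}=c_{n,s}'\mu_n$. Write
$E_{n,s}=\{S_n=s\}$.

\subsection{From the estimated covariance to the pivot}

Let $L_n$ be a known, deterministic, nonsingular matrix, and put
$Z_n=L_n^{-1}(Y_n-\mu_n)$. Let $\widehat V_n$ be a symmetric estimate, which may depend on
$Y_n$ in any way, and put $\widehat\Sigma_n=L_n\widehat V_nL_n'$.

On $E_{n,s}$, write $c=c_{n,s}$, $T=c'Y_n$, and $\widehat\sigma^2=c'\widehat\Sigma_nc$. The
values of the estimate that reproduce the report, and the normal distribution function
restricted to them, are
\begin{equation}\label{eq:pivot}
 \mathcal T=\Bigl\{t:S_n\Bigl(Y_n+\frac{\widehat\Sigma_nc}{\widehat\sigma^2}(t-T)\Bigr)=s\Bigr\},
 \qquad
 F(\theta)=\frac{\int_{\mathcal T\cap(-\infty,T]}e^{-(t-\theta)^2/(2\widehat\sigma^2)}\,dt}
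                {\int_{\mathcal T}e^{-(t-\theta)^2/(2\widehat\sigma^2)}\,dt}.
\end{equation}
The pivot is $U_{n,s}=F(\theta_{n,s})$. For $0<\alpha<1$, the interval is
$C_n=\{\theta:\alpha/2\le F(\theta)\le1-\alpha/2\}$.

Call a sample \emph{exceptional} if some $p_{nk}(Y_n)=0$ or $\widehat\Sigma_n$ is not
positive definite. On such samples the convention is $U_{n,s}=1/2$ and $C_n=\R$. On all
other samples $\mathcal T$ contains a neighborhood of $T$, so $F$ is well defined.

\section{Feasible inference by counting ranks}

\subsection{Uniform calibration with estimated covariance}

Write $d_{\mathrm{BL}}$ for the bounded-Lipschitz distance and $\mathcal L_P$ for a law under
$P$. Matrices carry the operator norm and the positive-semidefinite order.

\begin{assumption}[Approximate normality and a consistent covariance]\label{ass}
There are constants $0<\underline v<\overline v<\infty$ and matrices $V_n=V_n(P)$ with
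$\underline vI\preceq V_n\preceq\overline vI$ such that, for every $\epsilon>0$,
\[
 \sup_{P\in\mathcal P_n}d_{\mathrm{BL}}\{\mathcal L_P(Z_n),N_d(0,V_n)\}\to0,\qquad
 \sup_{P\in\mathcal P_n}P\{\|\widehat V_n-V_n\|>\epsilon\}\to0 .
\]
\end{assumption}

Hoshino and Nakano allow the eigenvalues of $\widehat V_n$ to be raised to a floor
$\varepsilon_n\downarrow0$. This changes nothing when
$\|\widehat V_n-V_n\|\le\underline v-\varepsilon_n$, so the modified estimate also satisfies
Assumption~\ref{ass}. We let $\widehat V_n$ denote whichever estimate is used.

\begin{theorem}[Hoshino and Nakano, 2026, Theorem 8]\label{thm}
Under (S) and Assumption~\ref{ass},
\begin{equation}\label{eq:joint}
 D_n:=\sup_{P\in\mathcal P_n}\max_{s\in\mathcal S}\sup_{u\in[0,1]}
 |P(U_{n,s}\le u,E_{n,s})-uP(E_{n,s})|\to0 .
\end{equation}
For every $P\in\mathcal P_n$ and every label with $P(E_{n,s})>0$,
\begin{align}
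 \sup_{u\in[0,1]}|P(U_{n,s}\le u\mid E_{n,s})-u|&\le D_n/P(E_{n,s}),\label{eq:cdf}\\
 |P(\theta_{n,s}\in C_n\mid E_{n,s})-(1-\alpha)|&\le2D_n/P(E_{n,s}).\label{eq:cond}
\end{align}
With no condition on the label probabilities,
\begin{equation}\label{eq:marg}
 |P(\theta_{n,S_n}\in C_n)-(1-\alpha)|\le2|\mathcal S|D_n .
\end{equation}
In particular, the errors in \eqref{eq:cdf} and \eqref{eq:cond} vanish uniformly over
$P(E_{n,s})\ge p_0$ for fixed $p_0>0$, and over $P(E_{n,s})\ge\rho_n>0$ whenever
$D_n/\rho_n\to0$.
\end{theorem}

Appendix~A proves the theorem. The bound on boundary cells there does not involve the
coefficients of the polynomials, so perfect fit, population ties, and drifting means need
no separate treatment.

\subsection{How rare can a report be?}

To use the last clause of Theorem~\ref{thm}, one needs to know how fast $D_n$ tends to zero.
A subsequence argument gives no rate, but the count does. The next result is a by-product
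and plays no part in the proof of Theorem~\ref{thm}.

\begin{proposition}[A finite-sample bound]\label{prop}
Assume (S) and $V_n\succeq\underline vI$, and let $0<\delta\le1/2$. Suppose that the
Prokhorov distance between $\mathcal L_P(Z_n)$ and $N_d(0,V_n)$ is less than $\delta$ and
that $P\{\|\widehat V_n-V_n\|>\delta\}\le\delta$. Then, for all $s\in\mathcal S$ and
$u\in[0,1]$,
\[
 |P(U_{n,s}\le u,E_{n,s})-uP(E_{n,s})|\le\Lambda_1\,\delta\sqrt{\log(1/\delta)},
\]
where $\Lambda_1$ depends only on $d$, $D$, $M_0$, and $\underline v$.
\end{proposition}

Appendix~B gives the proof. As an example, let $Y_n$ stack the means of independent normal
random samples from a fixed number of regions, with covariance eigenvalues in
$[\underline v,\overline v]$. Scale each mean by the square root of its sample size, use the
sample covariances, and let $N$ be the smallest sample size. Then $Z_n$ is exactly normal,
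and Bernstein's inequality permits $\delta$ of order $\sqrt{(\log N)/N}$. Hence
$D_n=O(N^{-1/2}\log N)$, and conditional coverage converges for reports whose probability
is of larger order than this.

\section{Discussion}

The polynomial form of the rule is used only to show that few cells lie near its boundary.
The proof therefore extends to any class of measurable rules for which the fraction of such
cells tends to zero uniformly as the grid is refined. Our constants grow exponentially with
$d$, so Proposition~\ref{prop} describes a rate in fixed dimension and is not a useful
numerical bound for a given application. Hoshino and Nakano also use their continuity lemma
for a separate result on interval endpoints (their Theorem~9), which we do not reprove.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A\arabic{theorem}}

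\section{Proof of feasible inference}

\subsection{Few cells lie near a polynomial boundary}

Let $\gamma$ be the standard normal measure on $\R$. Fix an integer $m\ge5$ and cut each axis
into $m$ intervals of $\gamma$-measure $1/m$. Their products partition $\R^d$ into $m^d$
\emph{cells}. The \emph{block} of a cell is the closed box formed by that cell and the cells
touching it. Given at most $M_0$ nonzero polynomials $q_k$ of degree at most $D$, call a cell
\emph{good} if its block is bounded and every $q_k$ has a constant nonzero sign on the block.
Call it \emph{bad} otherwise.

\begin{lemma}[Bad cells]\label{lem}
At most $\Lambda m^{d-1}$ cells are bad, where $\Lambda=4d+4^ddDM_0(D+1)^d$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the $q_k$ and their nonzero partial derivatives of all orders, so
$|\mathcal F|\le M_0(D+1)^d$. The edges of the bounded blocks lie on at most $dm^{d-1}$ lines.
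On each of these lines, mark the at most $D$ roots of every $f\in\mathcal F$ that does not
vanish identically there. A point lies in at most $4^d$ blocks, and at most $4dm^{d-1}$ blocks
are unbounded. It thus suffices to show that a cell is good if its block is bounded and
contains no mark.

Each $f\in\mathcal F$ has constant sign, possibly zero, along each edge of such a block, and
hence the same sign at all its vertices. We claim that $f$ has this sign throughout the block.
By induction on the degree, every first partial derivative of $f$ has constant sign there.
So $f$ is monotone in each coordinate and attains its minimum and maximum at vertices, which
proves the claim. The sign of $q_k$ is not zero, since a nonzero polynomial cannot vanish on
an open set.
\end{proof}

\subsection{Counting ranks with estimated covariance}

\begin{proof}[Proof of Theorem~\ref{thm}]
For \eqref{eq:joint}, it suffices to show that the supremum over $u$ tends to zero along an
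arbitrary sequence of laws and labels. Fix one, and drop the subscripts $n$ and $s$.

\medskip\noindent\emph{Step 1: coordinates.}
Choose an orthogonal matrix $R$ such that, for $B=LV^{1/2}R$, the vector $B'c$ is a positive
multiple of the first basis vector $e_1$. Define the lower triangular Cholesky factor $H$ and
the random vector $X=(X_1,X_{-1})$ by
\[
 HH'=R'V^{-1/2}\widehat VV^{-1/2}R,\qquad HX=R'V^{-1/2}Z,
\]
taking $H=I$ if $\widehat V$ is not positive definite. Since
$\|R'V^{-1/2}\|\le\underline v^{-1/2}$, Assumption~\ref{ass} and Slutsky's theorem give
\begin{equation}\label{eq:limits}
 P(\widehat V\succ0)\to1,\qquad H\to_pI,\qquad X\Rightarrow N_d(0,I).
\end{equation}
On a nonexceptional sample, $Y=\mu+BHX$ and $\widehat\Sigma=(BH)(BH)'$. Because $H$ is lower
triangular, $(BH)'c=\widehat\sigma e_1$. Thus $T=\theta+\widehat\sigma X_1$ and
$\widehat\Sigma c=\widehat\sigma BHe_1$. Substituting $t=\theta+\widehat\sigma x$ in
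\eqref{eq:pivot} gives, on $E$,
\begin{equation}\label{eq:ratio}
 U=\frac{\gamma(K\cap(-\infty,X_1])}{\gamma(K)},\qquad K=\{x:H(x,X_{-1})\in A\},
\end{equation}
where $A=\{z:S(\mu+Bz)=s\}$ is deterministic. Also $E=\{HX\in A\}$.

\medskip\noindent\emph{Step 2: the pivot is nearly a rank.}
Fix $m$ and classify the cells using $q_k(z)=p_k(\mu+Bz)$. The block of a good cell lies
either inside $A$ or outside it. In the first case call the cell \emph{accepted}. Let $\Omega$
be the event that $\widehat V\succ0$ and $H$ maps every bounded cell into its block. The latter
holds for all $H$ in a neighborhood of $I$ that depends only on $m$ and $d$. By
\eqref{eq:limits},
\[
 \eta:=P(\Omega^c)+\sum_{\text{cells }Q}|P(X\in Q)-m^{-d}|\to0 .
\]
Suppose that $\Omega$ occurs and $X$ lies in a good cell. Then the sample is not exceptional,
and $E$ occurs exactly when the cell is accepted.

A \emph{column} consists of $m$ cells that differ only in their first interval. Suppose that
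the column containing $X$ has $a$ accepted cells and $b$ bad cells, and that $X$ lies in the
$i$th accepted cell from below. On $\Omega$, the set $K$ contains the first intervals of these
accepted cells and misses those of the other good cells in the column. Each interval has
measure $1/m$, so \eqref{eq:ratio} gives
\begin{equation}\label{eq:rank}
 \frac{i-1}{a+b}\le U\le\frac{i+b}{a}.
\end{equation}

\medskip\noindent\emph{Step 3: the count.}
Let $u\in[0,1]$. By \eqref{eq:rank}, $U\le u$ holds if $i\le ua-b$ and fails if $i>ua+b+1$.
So on $\Omega$, the event $\{U\le u\}\cap E$ must occur when $X$ lies in one of at least
$ua-b-1$ fixed cells of the column. Including the bad cells, there are at most $ua+2b+1$ fixed
cells of the column in which it can occur. Let $\pi$ be the fraction of all cells that are
accepted. Summing over the $m^{d-1}$ columns and applying Lemma~\ref{lem} gives
\begin{equation}\label{eq:count}
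 |P(U\le u,E)-u\pi|\le\frac{2\Lambda+1}{m}+\eta .
\end{equation}
The case $u=1$ gives the same bound for $|P(E)-\pi|$. Hence
\[
 \sup_{u\in[0,1]}|P(U\le u,E)-uP(E)|\le\frac{4\Lambda+2}{m}+2\eta .
\]
Letting $n\to\infty$ and then $m\to\infty$ proves \eqref{eq:joint}.

\medskip\noindent\emph{Coverage.}
Division by $P(E)$ gives \eqref{eq:cdf}. On $E$, including its exceptional samples,
$\theta\in C_n$ exactly when $\alpha/2\le U\le1-\alpha/2$. Using the definition of $D_n$ at
$u=1-\alpha/2$ and as $u\uparrow\alpha/2$, we obtain
$|P(\theta\in C_n,E)-(1-\alpha)P(E)|\le2D_n$. Divide by $P(E)$ for \eqref{eq:cond}, and sum over
labels for \eqref{eq:marg}.
\end{proof}

\section{Proof of the finite-sample bound}

We use the coupling theorem of Strassen (1965): if two laws on $\R^d$ are at Prokhorov distance
less than $\delta$, they have a coupling in which the two vectors are more than $\delta$ apart
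with probability at most $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop}]
Keep the notation of Appendix~A. Implied constants depend only on $d,D,M_0,\underline v$. By
enlarging $\Lambda_1$, we may assume that $\delta$ is small. On an enlarged probability space,
Strassen's theorem gives $\xi\sim N_d(0,I)$ and an event $\Omega_1$ with
$P(\Omega_1^c)\le2\delta$ on which
\[
 \widehat V\succ0,\qquad \|HX-\xi\|=O(\delta),\qquad \|H-I\|=O(\delta).
\]
The last bound holds because the Cholesky factor is smooth near $I$.

Take $m=\lfloor\kappa/\{\delta\sqrt{\log(1/\delta)}\}\rfloor$ for a constant $\kappa\in(0,1)$.
The standard normal density is below one and $\gamma([t,\infty))\le e^{-t^2/2}$ for $t\ge0$.
Hence every cell has sides longer than $1/m$, and the bounded cells lie in
$[-\sqrt{2\log m},\sqrt{2\log m}]^d$. On $\Omega_1$, if $\xi$ and $(x,\xi_{-1})$ lie in bounded
cells, then
\[
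 \|HX-\xi\|+\|X-\xi\|+\|H(x,X_{-1})-(x,\xi_{-1})\|=O(\delta\sqrt{\log m})=O(\kappa/m).
\]
Fix $\kappa$ so that this sum is less than $1/m$. Then $HX$ lies in the block of the cell
containing $\xi$, and $H(x,X_{-1})$ lies in the block of the cell containing $(x,\xi_{-1})$.

Consequently, the descriptions of $E$ and $K$ in Step~2 hold on $\Omega_1$ with the cell and
column of $\xi$ in place of those of $X$. Replacing the upper limit $X_1$ by $\xi_1$ changes the
numerator of \eqref{eq:ratio} by at most $1/m$. If $\xi$ lies in the $i$th accepted cell of its
column, \eqref{eq:rank} therefore becomes
\[
 \frac{i-2}{a+b}\le U\le\frac{i+b+1}{a}.
\]
The two counts in Step~3 become $ua-b-2$ and $ua+2b+2$. Since $\xi$ falls in each cell with
probability exactly $m^{-d}$, \eqref{eq:count} holds with right side $(2\Lambda+2)/m+2\delta$.
Combining this with the case $u=1$ bounds the error by
$(4\Lambda+4)/m+4\delta=O\{\delta\sqrt{\log(1/\delta)}\}$.
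\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, I., T. Kitagawa, and A. McCloskey (2021). Inference after estimation of breaks.
\emph{Journal of Econometrics} 224, 39--59.
\item Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners.
\emph{Quarterly Journal of Economics} 139, 305--358.
\item Bickel, P. J., and P. W. Millar (1992). Uniform convergence of probability measures on
classes of functions. \emph{Statistica Sinica} 2, 1--15.
\item Billingsley, P., and F. Tops{\o}e (1967). Uniformity in weak convergence.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 7, 1--16.
\item Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Erickson, J., I. van der Hoog, and T. Miltzow (2020). Smoothing the gap between NP and
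$\exists\R$. \emph{Proceedings of FOCS 2020}. Full version: arXiv:1912.02278.
\item Friedland, O., and Y. Yomdin (2013). Vitushkin-type theorems. arXiv:1302.5373.
\item Hoshino, T., and R. Nakano (2026). Valid tests and confidence intervals in
difference-in-differences. arXiv:2610.01464.
\item Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference,
with application to the lasso. \emph{Annals of Statistics} 44, 907--927.
\item Loftus, J. R., and J. E. Taylor (2015). Selective inference in regression models with
groups of variables. arXiv:1511.01478.
\item Strassen, V. (1965). The existence of probability measures with given marginals.
\emph{Annals of Mathematical Statistics} 36, 423--439.
\item Tian, X., and J. Taylor (2017). Asymptotics of selective inference.
\emph{Scandinavian Journal of Statistics} 44, 480--499.
\item Tibshirani, R. J., A. Rinaldo, R. Tibshirani, and L. Wasserman (2018). Uniform asymptotic
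inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.
\end{list}

\end{document}
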